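\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corol}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{defin}{Definition}[section]

\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\R}{\mathbf R}
\newcommand{\CC}{\mathbf C}
\newcommand{\FF}{\mathfrak F}
\newcommand{\eps}{\varepsilon}
\newcommand{\med}{\operatorname{med}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{A necessary and sufficient condition of exponential stability in probability by first approximation for stochastic non-autonomous delay differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
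\maketitle

\begin{abstract}
We study systems of It\^o delay equations whose linear part has bounded deterministic time varying coefficients and bounded delays, both in the drift and in the diffusion. For each $\alpha_0\ge1$ we find a condition on the linear part that is necessary and sufficient for the zero solution to be exponentially stable in probability under all nonlinearities of finite memory and of order higher than $\alpha_0$. The condition involves only the medians of the solutions of the linear equation. No moment stability, stationarity or non-degeneracy of the noise is assumed. The result contains Shaikhet's multi-condition of stability and is a stochastic delay counterpart of the criteria of Vinograd and Izobov for ordinary differential equations. The proof rests on a dimension-free concentration inequality for logarithms of analytic Wiener functionals. Explicit particular cases are given.
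\end{abstract}

\section{Introduction}

Shaikhet \cite[Theorem 3.1]{Sh18} considered a scalar stochastic equation with time varying coefficients, discrete and distributed delays, and a drift nonlinearity of order higher than one. By the method of Lyapunov functionals \cite{Sh13} he obtained a family of inequalities, each of which implies exponential mean square stability of the linear part and stability in probability of the nonlinear equation. Here these sufficient conditions are replaced by an exact one.

For ordinary differential equations the problem goes back to Lyapunov. A classical sufficient condition is due to Malkin \cite{Ma}, and exact criteria outside critical cases are due to Vinograd \cite{Vi} and Izobov (see the survey \cite{Iz}). For It\^o equations without delay, Khasminskii \cite[Chapter 7]{Kh} deduces stability in probability from uniform exponential decay of some moment of the linear part. For stochastic equations with delay, the exact results known to us concern autonomous equations. They include mean square criteria for linear equations \cite{AMR,AT}, Lyapunov exponents and stable manifolds when the noise is delayed \cite{Sc,GRS,GR}, and a persistence threshold for a scalar feedback equation \cite{BS}. For arbitrary time varying coefficients there is no ergodic theorem, and with a delay in the noise there may be no stochastic flow (see \cite{Sc}).

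Consider the system
\begin{equation}\label{1.1}
dx(t)=\bigl(A(t)x_t+g_1(t,x_t)\bigr)dt+\bigl(B(t)x_t+g_2(t,x_t)\bigr)dw(t),\qquad t\ge0,
\end{equation}
and its linear part
\begin{equation}\label{1.2}
dy(t)=A(t)y_t\,dt+B(t)y_t\,dw(t).
\end{equation}
Here $x(t)\in\R^d$, $x_t(s)=x(t+s)$ for $s\le0$, and $w$ is an $m$-dimensional Wiener process with respect to a filtration $(\FF_t)$. Throughout the paper, each entry of $A(t)y_t\in\R^d$ and of $B(t)y_t\in\R^{d\times m}$ is the integral of $y_t$ against a deterministic $\R^d$-valued measure on $[-1,0]$. These measures depend measurably on $t$ and have total variation at most $K$. After a choice of the time unit, this covers discrete, distributed and time varying bounded delays.

The pair $(g_1,g_2)$ is a \emph{nonlinearity of order $\alpha>1$ and memory $h\in\{1,2,\dots\}$} if $g_1,g_2$ are Borel functions on $[0,\infty)\times C([-h,0];\R^d)$ and, for some $G,\delta_0>0$,
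\begin{equation}\label{1.3}
|g_1(t,\varphi)|+|g_2(t,\varphi)|\le G\max_{[-h,0]}|\varphi|^\alpha
\quad\text{whenever}\quad\max_{[-h,0]}|\varphi|\le\delta_0 .
\end{equation}
A solution of \eqref{1.1} is any continuous adapted process that satisfies the equation at least until it leaves the ball $|x|<\delta_0$. Uniqueness is not needed. We also use the following smaller class, whose growth condition is of the type considered in \cite{Sh18}:
\begin{equation}\label{1.4}
g_2=0,\qquad g_1\text{ is globally Lipschitz in }\varphi,\qquad
|g_1(t,\varphi)|\le G\int_{-h}^0|\varphi(s)|^\alpha ds .
\end{equation}

\begin{defin}
Let $\mu\ge0$. The zero solution of \eqref{1.1} is \emph{$\mu$-stable} if, given $\eps_1,\eps_2>0$, one can find $\delta>0$ such that
\[
\PP\Bigl\{\sup_{t\ge0}e^{\mu t}|x(t)|>\eps_1\Bigr\}<\eps_2
\]
for all solutions with $\max_{[-h,0]}|x|<\delta$ a.s. It is \emph{stable in probability} if it is $0$-stable, and \emph{exponentially stable in probability} if it is $\mu$-stable for some $\mu>0$.
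\end{defin}

Put $\|y_t\|=\max_{[t-1,t]}|y|$, and let $y_n(k,\varphi)$ be the segment at time $n$ of the solution of \eqref{1.2} with $y_k=\varphi$. For integers $n\ge k\ge0$ put
\begin{equation}\label{1.5}
N(n,k)=\sup_{\|\varphi\|\le1}\med\|y_n(k,\varphi)\|,
\end{equation}
where $\varphi$ is deterministic and $\med X=\inf\{a:\PP\{X\le a\}\ge1/2\}$. Note that $N(n,n)=1$.

\begin{defin}
For $\beta>1$ and an integer $H\ge1$, let $\lambda(\beta,H)$ be the supremum of those $\lambda>0$ for which there are an integer $T\ge0$ and a sequence $(r_n)_{n\ge T}$ with
\begin{equation}\label{1.6}
0<r_n\le e^{-\lambda n},\qquad
N(n,k)\,r_j^\beta\le r_n\quad\text{for}\quad T\le j\le k\le\min\{n,j+H\}.
\end{equation}
If there is no such $\lambda$, put $\lambda(\beta,H)=0$.
\end{defin}

Clearly $\lambda(\beta,H)\in[0,\infty]$ is nondecreasing in $\beta$ and nonincreasing in $H$. Our main result is the following.

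\begin{theorem}\label{T1.1}
For each $\alpha_0\ge1$ the following statements are equivalent.
\begin{itemize}
\item[\rm(i)] The zero solution of \eqref{1.1} is exponentially stable in probability for every nonlinearity of any order $\alpha>\alpha_0$ and any finite memory.
\item[\rm(ii)] The same holds for all such nonlinearities that satisfy \eqref{1.4}.
\item[\rm(iii)] $\lambda(\beta,H)>0$ for all $\beta>\alpha_0$ and all $H$.
\end{itemize}
\end{theorem}

The case $\alpha_0=1$ corresponds to the setting of \cite{Sh18}. In Section 3 we also find the exact guaranteed rate of decay, and a condition under which even stability in probability is lost. Section 4 derives the theorem of \cite{Sh18} and gives examples beyond its reach.

Majorants such as $r_n$, and the recursion for the least majorant used in the proof of necessity, are adapted from the deterministic theory \cite{Vi,Iz}. The new point is that in the stochastic case the median can replace the norm of the Cauchy operator. The reason, established in Section 2, is that a bound for \eqref{1.2} valid with probability $1/2$ remains valid, after a small loss in the exponent, with probability close to one.

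\section{Concentration of solutions of the linear equation}

Below, $c$ and $C$ are positive constants that may change from line to line. Along with \eqref{1.2} consider the forced equation
\begin{equation}\label{2.1}
dy(t)=\bigl(A(t)y_t+f_1(t)\bigr)dt+\bigl(B(t)y_t+f_2(t)\bigr)dw(t),\qquad t\ge k,
\end{equation}
where $f_1,f_2$ are progressively measurable and bounded by a constant $b$. Let $\omega_i$, $i>k$, be the largest oscillation of $y$ over the $L$ equal subintervals of $[i-1,i]$. The Burkholder--Davis--Gundy and Gronwall inequalities give the standard estimates
\begin{align}
\E\Bigl[\max_{[k-1,n]}|y|^4\Bigm|\FF_k\Bigr]&\le e^{C(n-k)}(\|y_k\|+b)^4,\label{2.2}\\
\E\bigl[\omega_i^4\bigm|\FF_{i-1}\bigr]&\le CL^{-1}(\|y_{i-1}\|+b)^4,\label{2.3}
\end{align}
where $n\ge k$ is an integer and $C=C(K,d,m)$. In \eqref{2.3}, each of the $L$ subintervals contributes a term of order $L^{-2}$. By \eqref{2.2} and Chebyshev's inequality there is $C_0>0$ such that
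\begin{equation}\label{2.4}
N(n,k)\le e^{C_0(n-k)}.
\end{equation}

We first prove a concentration inequality on the Wiener space. Subharmonicity was used to obtain large deviation bounds for quasi-periodic cocycles in \cite{BG}, and the martingale in Step 2 below is that of the classical proof of Gaussian concentration \cite{CIS}. For a Gaussian polynomial of degree $S$, the dimension-free inequalities of \cite{CW,NSV} bound the fluctuations of its logarithm by $O(S)$. We need the bound $o(S)$ for the logarithm truncated from below. The starting point is a routine fact of potential theory.

\begin{lemma}\label{L2.1}
Let $U$ be continuous and subharmonic in $\CC$, with $0\le U\le M$ in the disc $|z|\le R$, $R\ge4$. Put $U_*=\max_{|z|\le1}U$. Then, with an absolute constant $C$,
\[
\int_{-a}^a|U(x)-U_*|\,dx\le\frac{CMa^2}{\log R},\qquad1\le a\le R/2 .
\]
\end{lemma}

\begin{proof}
By the maximum principle, $U(z)\le U_*+M\log^+|z|/\log R$ for $|z|\le R$. Put $b=M\log(2a)/\log R$. The function $V(z)=U_*+b-U(az)$ is nonnegative and superharmonic in $|z|<2$, and $V(z_0)=b$ at some point with $|z_0|\le1$. By the Riesz theorem, $V$ is the sum of a nonnegative harmonic function and a Green potential.

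The inequality $\int_{-1}^1v(x)dx\le Cv(z_0)$ holds for nonnegative harmonic $v$ by Harnack's inequality. It also holds for the Green function with any pole $\zeta$. For $|\zeta|>3/2$ this is again Harnack's inequality, and for $|\zeta|\le3/2$ the integral is bounded above while $v(z_0)$ is bounded away from zero. Hence $\int_{-1}^1V\,dx\le Cb$. It remains to use $|U(ax)-U_*|\le V(x)+b$.
\end{proof}

For a square integrable vector valued functional $F$ of $w$ put
\[
\tn F^2=\sum_{j\ge0}2^j\,\E|\pi_jF|^2,
\]
where $\pi_j$ is the projection onto the $j$th Wiener chaos.

\begin{theorem}\label{T2.1}
Let $F$ take values in $\R^l$, and let $q$ be a norm on $\CC^l$ not exceeding the Euclidean norm. Suppose that $S\ge16$ and $\tn F\le e^S$. Put $Z=S^{-1}\log^+(e^Sq(F))$. Then for every $\eps>0$
\begin{equation}\label{2.5}
\PP\{|Z-\E Z|>\eps\}\le CS^{-c},\qquad\PP\{Z-\E Z>\eps\}\le CS^{-3},
\end{equation}
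where $c,C>0$ depend only on $\eps$.
\end{theorem}

\begin{proof}
Finite partial sums of the Hermite expansion of $F$ converge to $F$ in $L^2$ and do not increase $\tn\cdot$, and $Z$ is a Lipschitz function of $F$. So we may assume that $F=P(\xi)$, where $P$ is a polynomial map and $\xi$ is a standard Gaussian vector in some $\R^D$. Let $\eta$ be an independent copy of $\xi$. The function
\[
u(z)=S^{-1}\log^+\bigl(e^Sq(P(z))\bigr)
\]
is nonnegative, continuous and plurisubharmonic in $\CC^D$.

Put $W(x)^2=\sum_{\mathbf k}|\partial^{\mathbf k}P(x)|^2/\mathbf k!$, the sum being over all multi-indices. The rule for differentiating Hermite polynomials and the binomial theorem give $\E W(\xi)^2=\tn F^2\le e^{2S}$. By Taylor's formula and the Cauchy--Schwarz inequality, $|P(x+z)|\le W(x)e^{|z|^2/2}$. Thus, with $M(x)=1+S^{-1}\log^+W(x)$,
\begin{equation}\label{2.6}
u(x+z)\le M(x)+\frac{|z|^2}{2S}\quad(x\in\R^D,\ z\in\CC^D),\qquad
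\E e^{2S(M(\xi)-1)}\le2e^{2S}.
\end{equation}
In particular, $\E Z^2\le\E M(\xi)^2\le C$.

\emph{Step 1: a gradient bound.} For $0<s\le1$ put $u_s(x)=\E u(x+s\eta)$. We claim that
\begin{equation}\label{2.7}
|\nabla u_s(x)|\le\frac{C\,\E M(x+s\eta)}{s\log(S/s^2)} .
\end{equation}
Fix a unit vector $v\in\R^D$ and write $\eta=\eta'+\zeta v$, where $\eta'\perp v$ and $\zeta$ is standard normal and independent of $\eta'$. Put $U(z)=u(x+s\eta'+szv)$, $z\in\CC$. Since $U_*$ does not depend on $\zeta$,
\[
\partial_vu_s(x)=s^{-1}\E[\zeta U(\zeta)]=s^{-1}\E[\zeta(U(\zeta)-U_*)].
\]
Let $R=\sqrt S/s$ and $M'=\E[M(x+s\eta)\mid\eta']\ge1$. Apply \eqref{2.6} at the point $x+s\eta$ with the increment $s(z-\zeta)v$, and average over $\zeta$. This gives
\[
0\le U(z)\le2M'(1+|z|^2/R^2),\qquad z\in\CC .
\]
Hence $\int_{-a}^a|U-U_*|\le CM'a^3/\log R$ for every $a\ge1$. For $a\le R/2$ this follows from Lemma \ref{L2.1}, and for $a>R/2$ the integral is at most $20M'a^3/R^2$. Therefore
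\[
\E\bigl[|\zeta|\,|U(\zeta)-U_*|\bigm|\eta'\bigr]
\le\frac{CM'}{\log R}\sum_{a=1}^\infty a^4e^{-(a-1)^2/2},
\]
and \eqref{2.7} follows.

\emph{Step 2: the first inequality.} Let $b_t$ be a Brownian motion in $\R^D$. Consider the martingales
\[
Z_t=\E[u(b_1)\mid b_t],\qquad M_t=\E[M(b_1)\mid b_t],\qquad0\le t\le1 .
\]
Then $Z_0=\E Z$, the variable $Z_1$ has the law of $Z$, and $dZ_t=\nabla u_{\sqrt{1-t}}(b_t)\cdot db_t$. By \eqref{2.6} and Doob's inequality for the submartingale $e^{2S(M_t-1)}$, we have $\sup_tM_t\le3$ outside an event of probability at most $2e^{-2S}$. Outside this event \eqref{2.7} gives
\[
\langle Z\rangle_{1-s^2}\le C\int_{s^2}^1\frac{dr}{r\log^2(S/r)}
\le C\min\Bigl\{\frac1{\log S},\ \frac{\log(1/s^2)}{\log^2S}\Bigr\}.
\]
Now use the inequality $\PP\{|Z_t-Z_0|>\eps,\ \langle Z\rangle_t\le V\}\le2e^{-\eps^2/(2V)}$. For $s=0$ it gives the first bound in \eqref{2.5}. For $s\ge s_0>0$ it gives
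\[
\PP\{|Z_{1-s^2}-\E Z|>\eps\}\le2e^{-c(\eps,s_0)\log^2S}+2e^{-2S}.
\]
Since $\E Z_t^2\le C$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{2.8}
\E\bigl(Z_{1-s^2}-\E Z-\eps\bigr)^+\le C(\eps,s_0)S^{-3},\qquad s_0\le s\le1 .
\end{equation}

\emph{Step 3: the second inequality.} Put $\xi_\theta=\xi\cos\theta+\eta\sin\theta$, $\theta\in\CC$. If $P_j$ is the $j$th Hermite component of $P$, then $P_j(\xi_\theta)=\sum_{|n|\le j}c_{jn}e^{in\theta}$. The coefficients $c_{jn}$ lie in the $j$th chaos of $(\xi,\eta)$, because $P_j(\xi_\theta)$ does for real $\theta$. They are orthogonal for different $n$, because the law of $(\xi,\eta)$ is rotation invariant. As $e^{2/3}<2$,
\[
\E|P(\xi_\theta)|^2\le\sum_je^{2j|\operatorname{Im}\theta|}\,\E|P_j(\xi)|^2\le e^{2S},\qquad|\theta|\le1/3 .
\]
By the sub-mean value property, $\E\max_{|\theta|\le1/4}|P(\xi_\theta)|^2\le16e^{2S}$. Put $M''=\max_{|\theta|\le1/4}u(\xi_\theta)$. The inequalities of Jensen and Markov show that $\E[M''\mid\xi]\le3$ outside an event of probability at most $17e^{-2S}$.

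Take any $R\ge4$ and apply Lemma \ref{L2.1} with $a=2$ to $U(z)=u(\xi_{z/(4R)})$:
\[
Z=U(0)\le U_*\le\int_1^2U(x)\,dx+\frac{CM''}{\log R}.
\]
Fix $R=R(\eps)$ with $3C/\log R\le\eps$ and take the conditional expectation given $\xi$. The variable $Y_x=\E[U(x)\mid\xi]$ has the law of $Z_{1-s^2}$ with $s=\sin(x/(4R))$. So, by \eqref{2.8},
\[
\PP\{Z-\E Z>3\eps\}\le17e^{-2S}+\frac1\eps\int_1^2\E(Y_x-\E Z-\eps)^+dx\le C(\eps)S^{-3}.
\]
Replacing $\eps$ by $\eps/3$ finishes the proof.
\end{proof}

\begin{theorem}\label{T2.2}
Let $0<\eps\le1/2$ and $\kappa>0$. Let $y$ solve \eqref{2.1} with $f_2=0$ and with deterministic $y_k$ and $f_1$ such that $\|y_k\|\le1$, $|f_1|\le1$. For an integer $n>k$ let $X$ be either $\|y_n\|$ or $J^{-1}\int_{n-J}^n|y(t)|dt$, where $J\in\{1,\dots,n-k\}$. If $S\ge\kappa(n-k)$ and $a\ge e^{-S}$, then
\begin{align}
\PP\{X\le a\}\ge\eps\quad&\Longrightarrow\quad\PP\{X>ae^{\eps S}\}\le CS^{-3},\label{2.9}\\
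\PP\{X\ge a\}\ge\eps\quad&\Longrightarrow\quad\PP\{X<ae^{-\eps S}\}\le CS^{-c}.\label{2.10}
\end{align}
The constants $c,C>0$ depend only on $\eps,\kappa,K,d,m$.
\end{theorem}

\begin{proof}
We may assume that $S$ is large. For integrands adapted to $w$ we have $\pi_j\int Y\,dw=\int\pi_{j-1}Y\,dw$, so $\tn{\int Y\,dw}^2=2\int\tn{Y}^2dt$. By Minkowski's inequality, the function $\Phi(t)=\sup_{k-1\le s\le t}\tn{y(s)}$ satisfies
\[
\Phi(t)\le\Phi(i-1)+1+C\Bigl(\int_{i-1}^t\Phi(s)^2ds\Bigr)^{1/2},\qquad t\in[i-1,i],\ i>k .
\]
The same inequality holds for each finite truncation of the series defining $\tn\cdot$, and there all terms are finite. Applying Gronwall's inequality and then removing the truncation, we get $\Phi(n)\le e^{C(n-k)}$.

Let $L=\lceil e^{C_1S}\rceil$. Let $F$ be the list of the values of $y$ on the grid of step $1/L$ in the interval that defines $X$. Let $q(F)$ be the maximum or, respectively, the arithmetic mean of their Euclidean norms. Then $|X-q(F)|\le\max_{k<i\le n}\omega_i$. By \eqref{2.2} and \eqref{2.3}, for large $C_1$ this is at most $e^{-3S}$ with probability at least $1-e^{-S}$. Also $\tn F\le e^{C_2S}$ for some $C_2\ge3$. Put $X'=\max\{q(F),e^{-C_2S}\}$, so that
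\[
\PP\{|X-X'|>2e^{-3S}\}\le e^{-S}.
\]
Theorem \ref{T2.1}, with $C_2S$ and $\eps/(4C_2)$ in place of $S$ and $\eps$, gives a number $b$ with
\[
\PP\{|\log X'-b|>\eps S/4\}\le CS^{-c},\qquad\PP\{\log X'-b>\eps S/4\}\le CS^{-3}.
\]
If $\PP\{X\le a\}\ge\eps$, then for large $S$ the first bound forces $e^b\le2ae^{\eps S/4}$. By the second bound, $X\le2ae^{\eps S/2}+2e^{-3S}\le ae^{\eps S}$ with probability at least $1-CS^{-3}$.

If $\PP\{X\ge a\}\ge\eps$, then in the same way $e^b\ge\frac12ae^{-\eps S/4}$. So $X\ge\frac12ae^{-\eps S/2}-2e^{-3S}\ge ae^{-\eps S}$ with probability at least $1-CS^{-c}$.
\end{proof}

The increments of $w$ after time $k$ are independent of $\FF_k$. So \eqref{2.9} can be applied conditionally to an $\FF_k$-measurable initial function $\psi$. For $n\ge k$ and $S>0$ this gives
\begin{equation}\label{2.11}
\PP\bigl\{\|y_n(k,\psi)\|>ae^{\eps S}\|\psi\|\bigr\}\le CS^{-3}
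\quad\text{if}\quad S\ge\kappa(n-k),\quad a\ge\max\{N(n,k),e^{-S}\},
\end{equation}
the case $n=k$ being trivial.

\begin{corol}
For every solution of \eqref{1.2} with a deterministic initial function,
\[
\limsup_{t\to\infty}\frac1t\log|y(t)|=\limsup_{n\to\infty}\frac1n\log\med\|y_n\|\qquad\text{a.s.}
\]
\end{corol}

Indeed, take $a=e^{\chi n}$ and $S=(|\chi|+1)n$. If $\chi$ exceeds the right-hand side, use \eqref{2.9} and the Borel--Cantelli lemma. If $\chi$ is smaller, use \eqref{2.10} along a subsequence. Then let $\eps\to0$. Non-randomness of exponents was proved for equations without delay in \cite{Co}, and for $dy=y(t-1)dw$, where even the limit exists, in \cite{Sc}.

\section{Stability and instability in probability of the nonlinear equation}

We first prove that \eqref{1.6} is sufficient, and then that it is necessary.

\begin{theorem}\label{T3.1}
Let $\alpha>\beta>1$ and $0\le\mu<\lambda(\beta,H)$. Then the zero solution of \eqref{1.1} is $\mu$-stable for every nonlinearity of order $\alpha$ and memory $H$.
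\end{theorem}

\begin{proof}
Take $\lambda>\mu$ and a sequence $(r_n)$ satisfying \eqref{1.6}. Choose $\gamma\in(0,1)$ and $\eps>0$ with
\[
\gamma\lambda>\mu,\qquad2\eps\le\gamma\alpha-\beta,\qquad3\eps\le1-\gamma .
\]
Put $R_k=\max_{k-H\le j\le k}r_j$. If $T$ is large, then $R_k^\gamma<\delta_0$ and $N(n,k)\le r_nR_k^{-\beta}$ for all $n\ge k\ge T$. Given $\eps_1,\eps_2>0$, put
\[
\delta_1=\min\Bigl\{\eps_1e^{-\mu T},\ \min_{T-H\le j\le T}r_j^\alpha\Bigr\},\qquad
\Omega_0=\Bigl\{\max_{[-H,T]}|x|\le\delta_1\Bigr\}.
\]
Let $\tau=\inf\{t\ge T:|x(t)|\ge r^\gamma_{\lfloor t\rfloor+1}\}$ on $\Omega_0$, and $\tau=T$ outside $\Omega_0$. Let $\tilde x$ solve \eqref{2.1} for $t\ge T$ with the initial function $\psi_T=1_{\Omega_0}x_T$ and the forces $f_i(t)=1_{\{t<\tau\}}g_i(t,x_t)$. On $\Omega_0$ we have $\tilde x=x$ up to time $\tau$. By \eqref{1.3}, the forces are bounded by $GR_k^{\gamma\alpha}$ on $[k-1,k)$.

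For $k>T$ let $\psi_k$ be the segment at time $k$ of the solution of \eqref{2.1} that has these forces and starts from the zero function at time $k-1$. By linearity and \eqref{2.2},
\begin{equation}\label{3.1}
\tilde x_n=\sum_{k=T}^ny_n(k,\psi_k),\qquad\E\|\psi_k\|^4\le CR_k^{4\gamma\alpha}\quad(k\ge T).
\end{equation}
Fix $T\le k\le n$ and put $S=-\log(R_kr_n)\ge\lambda n$ and $a=r_nR_k^{-\beta}\ge e^{-S}$. By \eqref{2.11}, \eqref{3.1} and Chebyshev's inequality, outside an event of probability at most $Cn^{-3}$,
\[
\|y_n(k,\psi_k)\|\le ae^{2\eps S}R_k^{\gamma\alpha}
=r_n^{1-2\eps}R_k^{\gamma\alpha-\beta-2\eps}\le r_n^{\gamma+\eps}.
\]
Here $C$ does not depend on $T$. Sum over $k$ and $n$. For large $T$, with probability at least $1-C/T$,
\[
\|\tilde x_n\|\le(n+1)e^{-\eps\lambda n}r_n^\gamma<r_n^\gamma\qquad\text{for all }n>T .
\]
On the intersection of this event with $\Omega_0$ we have $\tau=\infty$, since otherwise $|\tilde x(\tau)|=|x(\tau)|\ge r^\gamma_{\lfloor\tau\rfloor+1}$. On this intersection $e^{\mu t}|x(t)|$ is at most $\eps_1$ for $t\le T$ and at most $e^{-(\gamma\lambda-\mu)T}$ for $t\ge T$.

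Fix $T$ so large that also $e^{-(\gamma\lambda-\mu)T}\le\eps_1$ and $C/T<\eps_2/2$. In the ball of radius $\delta_0$ the coefficients of \eqref{1.1} are bounded by a constant times $\max_{[t-H,t]}|x|$. Gronwall's inequality for the stopped solution therefore gives $\PP(\Omega_0)\ge1-C_T\delta^2/\delta_1^2$ when the initial function is bounded by $\delta<\delta_1$. This exceeds $1-\eps_2/2$ for small $\delta$.
\end{proof}

For the converse, the growth measured by $N(n,k)$ has to be produced by a force in the drift instead of an initial function. The \emph{response} to a deterministic function $f$ is the solution of \eqref{2.1} with $f_1=f$, $f_2=0$ that vanishes for $t\le0$. Let $e_1,\dots,e_d$ be the standard basis of $\R^d$. Step 2 of the next proof uses a strong feedback to make a solution small, a device also used for coupling in \cite{Sc}.

\begin{lemma}\label{L3.1}
Let $0<\eps\le1/2$, $\kappa>0$, $J=\lceil200/\eps\rceil$ and $Q_n(z)=\int_{n-J}^n|z(t)|dt$. Suppose that $n\ge\max\{k,1\}$, $S>0$, $S\ge\kappa(n-k)$, $e^{-S}\le a\le N(n,k)$ and
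\begin{equation}\label{3.2}
N(n',l)\le e^S\qquad\text{for}\quad k\le l\le k+2J,\quad l\le n'<n .
\end{equation}
Then there is a deterministic step function $f$, $|f|\le1$, whose response $z$ satisfies
\[
\PP\{Q_n(z)<ae^{-\eps S}\}\le CS^{-c},
\]
with $c,C$ depending only on $\eps,\kappa,K,d,m$. The function $f$ vanishes outside $[n-1,n)$ if $n\le k+3J$, and outside $[k,k+2J)$ otherwise.
\end{lemma}

\begin{proof}
We may assume that $S$ is large. If $n\le k+3J$, take $f=e_1$ on $[n-1,n)$. For $0\le s\le1$ we have $\E\max_{[n-1,n-1+s]}|z|^2\le Cs^2$, and hence $\E|z(n-1+s)-se_1|^2\le Cs^3$. Integrating over $[n-1,n-1+s]$ and using Chebyshev's inequality, we get $\PP\{Q_n(z)<s^2/4\}\le Cs$. Since $a\le e^{3C_0J}$, the choice $s=2(ae^{-\eps S})^{1/2}$ proves the claim.

Let now $n>k+3J$. Put $L=\lceil e^{\eps S/10}\rceil$, so that $L^{J/5}\ge e^{4S}$. Call an event \emph{likely} if its probability tends to one as $S\to\infty$, at a rate depending only on $\eps,\kappa,K,d,m$. Choose a solution $y$ of \eqref{1.2} with deterministic $y_k=\varphi$, $\|\varphi\|\le1$, such that $\PP\{\|y_n\|\ge a/2\}\ge1/2$.

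\emph{Step 1: passing to the integral norm.} We have $\|y_i\|\le L\int_{i-1}^i|y|\,dt+\omega_i$. By \eqref{2.3} it is likely that $\omega_i\le L^{-1/5}\|y_{i-1}\|$ for all $n-J<i\le n$. By \eqref{2.11} and \eqref{3.2} it is likely that $\|y_{n-J}\|\le e^{2S}$. Iterating, we get $\|y_n\|\le LQ_n(y)+e^{-2S}$. Hence
\begin{equation}\label{3.3}
\PP\{Q_n(y)\ge a/(4L)\}\ge1/2-o(1).
\end{equation}

\emph{Step 2: cancelling the solution.} Put $t_i=k+i/L$, $0\le i\le2JL$. Let $v$ solve \eqref{2.1} with $v_k=\varphi$, $f_2=0$, $f_1=-Lv(t_i)$ on $[t_i,t_{i+1})$, and $f_1=0$ from time $k+2J$ on. With $I(t)=\int_k^t(A(s)v_s\,ds+B(s)v_s\,dw(s))$ we have
\[
v(t)=\bigl(1-L(t-t_i)\bigr)v(t_i)+I(t)-I(t_i),\qquad t_i\le t\le t_{i+1}.
\]
In particular, $v(t_{i+1})=I(t_{i+1})-I(t_i)$. Let $l\in\{k,k+2,\dots,k+2J-2\}$. For $t\in[l,l+2]$ it follows that $|v(t)|\le|v(l)|+4\max_{[l,t]}|I-I(l)|$. The Burkholder--Davis--Gundy and Gronwall inequalities then give
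\[
\E\max_{[l-1,l+2]}|v|^4\le C\,\E\|v_l\|^4
\]
with $C$ independent of $L$. On $[l+1,l+2]$, the value $|v|$ is at most twice the largest oscillation of $I$ over the $2L$ mesh intervals in $[l,l+2]$. As in \eqref{2.3}, we obtain $\E\|v_{l+2}\|^4\le CL^{-1}\E\|v_l\|^4$. Thus $\E\|v_{k+2J}\|^4\le(C/L)^J$, and it is likely that
\[
\max_i|v(t_i)|\le L,\qquad\|v_{k+2J}\|\le L^{-J/5}\le e^{-4S}.
\]
By \eqref{2.11} and \eqref{3.2} it is likely that $\|v_{n-J}\|\le e^{-2S}$. By \eqref{2.2} it is then likely that
\begin{equation}\label{3.4}
Q_n(v)\le e^{-3S/2}\le a/(8L).
\end{equation}

\emph{Step 3: a deterministic force.} Let $z^{ij}$ be the response to $1_{[t_i,t_{i+1})}e_j$. It vanishes before $t_i$, and $v(t_i)$ is $\FF_{t_i}$-measurable. So, by uniqueness,
\[
y-v=L\sum_{i=0}^{2JL-1}\sum_{j=1}^d\langle v(t_i),e_j\rangle z^{ij}.
\]
By \eqref{3.3} and \eqref{3.4}, $\max_{i,j}Q_n(z^{ij})\ge a/(16JdL^4)$ with probability at least $1/3$.

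For independent symmetric signs, $Q_n(\sum\pm z^{ij})\ge\max Q_n(z^{ij})$ with conditional probability at least $1/2$. To see this, flip the sign of the largest term and use the triangle inequality. By Fubini's theorem the signs can be fixed so that the response $z$ to $f=d^{-1/2}\sum\pm1_{[t_i,t_{i+1})}e_j$ satisfies
\[
\PP\{J^{-1}Q_n(z)\ge ae^{-\eps S/2}\}\ge1/6 .
\]
Here we used that $16J^2d^{3/2}L^4\le e^{\eps S/2}$ for large $S$. Finally, apply \eqref{2.10} with $2S$, $\eps/4$ and $ae^{-\eps S/2}$ in place of $S$, $\eps$ and $a$.
\end{proof}

\begin{theorem}\label{T3.2}
Let $1<\alpha<\beta$, $\gamma>1$ and $\lambda(\beta,H)<\infty$. Then there is a nonlinearity \eqref{1.4} of order $\alpha$ and of some finite memory such that, for each of the constant initial functions $e_1/l$, $l=1,2,\dots$, the solution of \eqref{1.1} satisfies
\begin{equation}\label{3.5}
\limsup_{t\to\infty}\frac1t\log|x(t)|\ge-\gamma\lambda(\beta,H)\qquad\text{a.s.}
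\end{equation}
\end{theorem}

\begin{proof}
Decreasing $\gamma$, we may assume that $\gamma\alpha<\beta$. Fix $\eps\in(0,1/2]$ with
\begin{equation}\label{3.6}
2\eps\le\gamma-1,\qquad2\eps\beta^3\le\beta-\gamma\alpha,
\end{equation}
and let $J$ and $Q_n$ be as in Lemma \ref{L3.1}. Increasing $H$ only strengthens \eqref{3.5}, so let $H\ge2J$. Put $h=H+4J$.

We construct a deterministic function $f$, $|f|\le1$, which is a step function on bounded intervals, and take
\begin{equation}\label{3.7}
g_1(t,\varphi)=\frac{f(t)}{|f(t)|}\min\Bigl\{|f(t)|,\ \Bigl(\int_{-h}^0|\varphi(s)|ds\Bigr)^\alpha\Bigr\},\qquad g_2=0,
\end{equation}
with $g_1=0$ where $f=0$. By H\"older's inequality, \eqref{1.4} holds with $G=h^{\alpha-1}$. It is enough to prove the following.

\smallskip
\emph{Claim. Let $T\ge J$ be an integer and let $f$ be defined and nowhere zero on $[0,T)$. Fix an initial function $e_1/l$ and numbers $\lambda>\lambda(\beta,H)$, $\eta>0$. Then $f$ has a nowhere zero extension to $[0,T')$, for some integer $T'>T$, such that}
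\begin{equation}\label{3.8}
\PP\bigl\{Q_{T'}(x)<\tfrac12e^{-\gamma\lambda T'}\bigr\}<\eta .
\end{equation}

Indeed, start with $f=e_1$ on $[0,J)$ and apply the claim repeatedly. At the $s$th stage take $\lambda=\lambda(\beta,H)+1/s$ and $\eta=2^{-s}$, and use each $l$ infinitely often. The Borel--Cantelli lemma then gives \eqref{3.5}. We prove the claim in four steps.

\emph{Step 1: $Q_T(x)>0$ a.s.} Suppose that $x$ vanishes on an interval $[s,s+2]\subset[0,T]$, and take the least such $s$. Since $x(0)\ne0$, the function $x$ is not identically zero on $[s-1,s]$. So $g_1(t,x_t)\ne0$ for $t\in(s+1,s+2)$. On this interval $x$, $A(t)x_t$ and $B(t)x_t$ vanish. Almost surely, a stochastic integral is constant on every interval where its integrand vanishes. Hence \eqref{1.1} gives $g_1(t,x_t)=0$ a.e.\ on $(s+1,s+2)$, a contradiction.

\emph{Step 2: a chain of times.} Let $0<\delta<e^{-\lambda T}$. Define $r_T=\delta$ and, for $n>T$,
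\begin{equation}\label{3.9}
r_n=\max\bigl\{N(n,k)r_j^\beta:\ T\le j<n,\ j\le k\le\min\{n,j+H\}\bigr\}.
\end{equation}
Taking $k=n$, we see that $r_n\ge r_j^\beta>0$ for $0<n-j\le H$. If $r_n\le e^{-\lambda n}$ for all $n$, then \eqref{1.6} would hold, contrary to $\lambda>\lambda(\beta,H)$. Let $T'$ be the first $n$ with $r_n>e^{-\lambda n}$.

Tracing the maxima in \eqref{3.9} backwards, we find $T=j_0<j_1<\dots<j_p=T'$ and integers $k_i$ with
\[
j_i\le k_i\le\min\{j_{i+1},j_i+H\},\qquad r_{j_{i+1}}=N(j_{i+1},k_i)r_{j_i}^\beta .
\]
Put $\rho_i=-\log r_{j_i}$ for $i<p$ and $\rho_p=\lambda T'$. For $i<p$ put
\[
a_i=e^{\beta\rho_i-\rho_{i+1}},\qquad S_i=\beta^3\rho_i+\rho_{i+1}.
\]
Then $\rho_i\ge\lambda j_i$, $S_i\ge\lambda j_{i+1}$ and $e^{-S_i}\le a_i\le N(j_{i+1},k_i)$.

The numbers $S_i$ admit a geometric lower bound. Put $\sigma_i=\rho_i+C_0j_i$ and $b=1+C_0/\lambda$, so that $\sigma_i\le b\rho_i$. For $i<p-1$, \eqref{2.4} gives
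\[
\sigma_{i+1}\ge\sigma_i+(\beta-1)\rho_i\ge\bigl(1+(\beta-1)/b\bigr)\sigma_i .
\]
Therefore
\begin{equation}\label{3.10}
S_i\ge\rho_i\ge b^{-1}\bigl(1+(\beta-1)/b\bigr)^i\log(1/\delta),\qquad0\le i<p .
\end{equation}

Let $k_i\le k\le k_i+2J$ and $k\le n'<j_{i+1}$. Then $j_i\le k\le j_i+2H$, so $r_k\ge r_{j_i}^{\beta^2}$. By \eqref{3.9} and $r_{n'}\le1$,
\[
N(n',k)\le r_k^{-\beta}\le e^{\beta^3\rho_i}\le e^{S_i}.
\]
This is \eqref{3.2}. Lemma \ref{L3.1} with $\kappa=\lambda$ now gives step functions $f^i$ that vanish outside $[j_i,j_{i+1})\cap[j_i,j_i+H+3J)$ and whose responses $z^i$ satisfy
\begin{equation}\label{3.11}
\PP\{Q_{j_{i+1}}(z^i)<a_ie^{-\eps S_i}\}\le CS_i^{-c}.
\end{equation}
The constants do not depend on $\delta$ or $i$.

\emph{Step 3: avoiding cancellation.} Let $\theta_0,\dots,\theta_{p-1}$ be uniform on $[0,1]$, independent of each other and of $w$. On $[T,T')$ put
\[
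f=\sum_{i<p}\theta_ie^{-\gamma\alpha\rho_i}f^i .
\]
Let $\tilde x$ coincide with $x$ up to time $T$ and then solve \eqref{2.1} with $f_1=f$, $f_2=0$. It is an affine function of each $\theta_i$.

For any $u$, $z$ and $s>0$, the set of $\theta$ with $Q_n(u+\theta z)<sQ_n(z)$ has diameter at most $2s$, by the triangle inequality. Together with \eqref{3.11} and \eqref{3.6}, this shows that
\[
Q_{j_{i+1}}(\tilde x)\ge e^{-\gamma\alpha\rho_i}a_ie^{-2\eps S_i}\ge e^{-\gamma\rho_{i+1}}
\]
with probability at least $1-CS_i^{-c}-2e^{-\eps S_i}$. By Step 1, $\PP\{Q_T(x)<\delta^\gamma\}\to0$ as $\delta\to0$. In view of \eqref{3.10}, for small $\delta$ the event
\begin{equation}\label{3.12}
Q_{j_i}(\tilde x)\ge e^{-\gamma\rho_i}\quad\text{for all}\quad0\le i\le p
\end{equation}
has probability greater than $1-\eta/2$. By Fubini's theorem we can fix deterministic values of the $\theta_i$ for which this remains true.

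\emph{Step 4: return to the nonlinear equation.} Let $\tau$ be the first $j_i$ at which the inequality in \eqref{3.12} fails, and $\tau=T'$ if there is none. This is a stopping time. Suppose that $j_i\le t<j_{i+1}\le\tau$ and $f(t)\ne0$. Then $[j_i-J,j_i]\subset[t-h,t]$, so
\[
\Bigl(\int_{t-h}^t|\tilde x(s)|ds\Bigr)^\alpha\ge e^{-\gamma\alpha\rho_i}\ge|f(t)|.
\]
By \eqref{3.7}, $g_1(t,\tilde x_t)=f(t)$ for all $t\in[T,\tau)$. By uniqueness, $x=\tilde x$ up to time $\tau$. Thus $Q_{T'}(x)\ge e^{-\gamma\lambda T'}$ with probability greater than $1-\eta/2$.

Finally, replace $f$ by $se_1$ wherever it vanishes on $[T,T')$. This changes $g_1$ by at most $s$. Since the equation is globally Lipschitz, $Q_{T'}(x)$ changes by $O(s)$ in $L^2$. For small $s>0$ we obtain \eqref{3.8}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1.1}]
Theorem \ref{T3.1} with $\beta\in(\alpha_0,\alpha)$ shows that (iii) implies (i), and (i) obviously implies (ii). Suppose that $\lambda(\beta,H)=0$ for some $\beta>\alpha_0$ and some $H$. Apply Theorem \ref{T3.2} with $\alpha\in(\alpha_0,\beta)$. For arbitrarily small initial functions, $e^{\mu t}|x(t)|$ is a.s.\ unbounded for every $\mu>0$. So (ii) fails.
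\end{proof}

The same argument, with $\gamma$ close to one, gives the exact guaranteed rate.

\begin{corol}
Let $\alpha_0\ge1$ and $\mu_0>0$. The zero solution of \eqref{1.1} is $\mu$-stable for all $\mu\in[0,\mu_0)$ and all nonlinearities of order higher than $\alpha_0$ and finite memory if and only if $\lambda(\beta,H)\ge\mu_0$ for all $\beta>\alpha_0$ and all $H$.
\end{corol}

To treat stability in probability without a rate, let $\Lambda(\beta)$ be the infimum of those $\nu\in\R$ with the following property: for every $H$ there are $T$ and a bounded positive sequence $(r_n)$ such that
\begin{equation}\label{3.13}
e^{-\nu(n-k)}N(n,k)\,r_j^\beta\le r_n,\qquad T\le j\le k\le\min\{n,j+H\}.
\end{equation}

\begin{corol}\label{C3.2}
Let $\alpha>1$. If $\Lambda(\beta)<0$ for some $\beta\in(1,\alpha)$, then the zero solution of \eqref{1.1} is exponentially stable in probability for every nonlinearity of order $\alpha$. If $\Lambda(\beta)>0$ for some $\beta>\alpha$, then for some nonlinearity \eqref{1.4} of order $\alpha$ it is not stable in probability.
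\end{corol}

\begin{proof}
Multiplying $(r_n)$ by a small constant $s$ improves \eqref{3.13} by the factor $s^{\beta-1}$. So we may assume that $r_n\le1$, and constant factors in $N$ do not matter. If \eqref{3.13} holds with $\nu=-\lambda<0$, then the sequence $r_ne^{-\lambda n}$ satisfies \eqref{1.6} once $T$ is so large that $(\beta-1)T\ge H$. Theorem \ref{T3.1} gives the first assertion.

Let $0<\nu<\Lambda(\beta)$. The process $e^{-\nu t}y(t)$ solves an equation of the form \eqref{1.2}, for which the quantity \eqref{1.5} is at least $e^{-\nu}e^{-\nu(n-k)}N(n,k)$. So for this equation $\lambda(\beta,H)=0$ for some $H$. Let $\hat g_1$ and $\hat x$ be the nonlinearity and the solutions that Theorem \ref{T3.2} provides for it. Then $x(t)=e^{\nu t}\hat x(t)$ solves \eqref{1.1} with
\[
g_1(t,\varphi)=e^{\nu t}\hat g_1\bigl(t,e^{-\nu(t+\cdot)}\varphi\bigr),\qquad g_2=0,
\]
and \eqref{1.4} holds. These solutions have arbitrarily small initial functions and are a.s.\ unbounded.
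\end{proof}

\section{Particular cases of condition \eqref{1.6}}

Each choice of the sequence $(r_n)$ gives a sufficient condition. The next one combines a bound of Malkin's type \cite{Ma} with averaging in time, and asks for that bound only with some fixed positive probability.

\begin{corol}\label{C4.1}
Let $\ell(t)$ be a bounded measurable function with
\[
\lambda=\liminf_{t\to\infty}\frac1t\int_0^t\ell(s)ds>0,
\]
and let $b\ge0$, $p_0>0$. Suppose that for every $\eps>0$ and all sufficiently large $n$,
\begin{equation}\label{4.1}
\PP\Bigl\{\|y_n(k,\varphi)\|\le\exp\Bigl(-\int_k^n\ell(s)ds+bk+\eps n\Bigr)\Bigr\}\ge p_0
\end{equation}
for all $0\le k\le n$ and all deterministic $\varphi$ with $\|\varphi\|\le1$. Then the zero solution of \eqref{1.1} is $\mu$-stable for every $\mu\in[0,\lambda)$ and every nonlinearity of order $\alpha>1+b/\lambda$.
\end{corol}

\begin{proof}
Since $\eps$ is arbitrary, \eqref{2.9} with $S=(1+\sup|\ell|)n$ allows us to take $p_0=1/2$. Let $1+b/\lambda<\beta<\alpha$ and $r_n=\exp(\eps n-\int_0^n\ell)$, where $b+\beta\eps<(\beta-1)\lambda$. For large $j$ and $j\le k\le\min\{n,j+H\}$,
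\[
\log\frac{N(n,k)r_j^\beta}{r_n}\le-(\beta-1)\int_0^j\ell(s)ds+(b+\beta\eps)j+CH<0 .
\]
Also $r_n\le e^{-(\lambda-2\eps)n}$ for large $n$. Letting $\eps\to0$, we get $\lambda(\beta,H)\ge\lambda$, and Theorem \ref{T3.1} applies.
\end{proof}

By Chebyshev's inequality, \eqref{4.1} follows from the corresponding bound for $(\E\|y_n(k,\varphi)\|^p)^{1/p}$ with any $p>0$.

\begin{remark}
Corollary \ref{C4.1} contains \cite[Theorem 3.1]{Sh18}. Choose the time unit so that all delays are at most one. Under the hypotheses of that theorem, the proof of \cite[Theorem 2.1]{Sh18} constructs a functional $V$ for the scalar linear part. The generator applied to $V$ is nonpositive, and
\[
e^{\lambda t}z(t)^2\le V(t,y_t)\le Ce^{\lambda t}\|y_t\|^2,\qquad
z(t)=y(t)-\int_{t-1}^tR(t,s)y(s)ds,
\]
where $\lambda>0$ and $R_*=\sup_t\int_{t-1}^t|R(t,s)|ds<1$. So $\E z(t)^2\le Ce^{-\lambda(t-k)}$ for solutions with $\|y_k\|\le1$.

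Choose $\lambda'\in(0,\lambda/2]$ with $R_*e^{\lambda'}<1$. By Minkowski's inequality, the function
\[
\Phi(t)=\sup_{k-1\le s\le t}e^{\lambda'(s-k)}\bigl(\E y(s)^2\bigr)^{1/2}
\]
satisfies $\Phi\le C+R_*e^{\lambda'}\Phi$, so it is bounded uniformly in $k$. Equation \eqref{1.2} and Doob's inequality then give $\E\|y_n\|^2\le Ce^{-2\lambda'(n-k)}$. Thus \eqref{4.1} holds with $\ell=\lambda'$ and $b=0$. Each of the conditions of \cite{Sh18} therefore gives exponential stability in probability, also when there is a nonlinearity in the diffusion.
\end{remark}

\begin{example}
Let the linear part be the scalar equation
\begin{equation}\label{4.2}
dy(t)+\Bigl(a_0(t)y(t)+\sum_{i=1}^pa_i(t)y(t-h_i(t))\Bigr)dt+\sigma(t)y(t)dw(t)=0 .
\end{equation}
The coefficients are bounded, measurable, of arbitrary signs and equal to zero for $t<0$. The delays are measurable and $0\le h_i(t)\le1$. Put
\[
\ell(t)=a_0(t)+\frac12\sigma^2(t)-\sum_{i=1}^p|a_i(t)|\exp\int_{t-h_i(t)}^t\bigl(a_0(s)+\sigma^2(s)\bigr)ds .
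\]
If
\begin{equation}\label{4.3}
\liminf_{t\to\infty}\frac1t\int_0^t\ell(s)ds>0,
\end{equation}
then the zero solution of \eqref{1.1} is exponentially stable in probability for every nonlinearity of order higher than one.

To prove this we use an integrating factor, as is customary in stabilization by noise (cf.\ \cite{AM}). Let $\Xi=1$ on $[k-1,k]$ and
\[
\Xi(t)=\exp\Bigl(-\int_k^t\bigl(a_0+\tfrac12\sigma^2\bigr)ds-\int_k^t\sigma\,dw\Bigr),\qquad t\ge k .
\]
The process $y/\Xi$ solves a delay equation with no stochastic integral. For $\|y_k\|\le1$, Gronwall's inequality gives
\[
|y(t)|\le\Xi(t)\exp\int_k^tD(s)ds,\qquad D(t)=\sum_{i=1}^p|a_i(t)|\frac{\Xi(t-h_i(t))}{\Xi(t)} .
\]
For $t\ge k+1$ we have $\E D=a_0+\frac12\sigma^2-\ell$. The second moments of $D$ are bounded, and $D(s)$, $D(t)$ are independent when $|t-s|>1$. So the variance of $\int_k^nD\,ds$ is at most $Cn$. By the inequalities of Chebyshev and Doob, $\log\|y_n\|\le-\int_k^n\ell\,ds+C\sqrt n$ with probability at least $1/2$. This gives \eqref{4.1} with $b=0$.

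For instance, $p=1$, $a_0=-1$, $a_1=1/2$, $h_1=0.1$, $\sigma=2$ give $\ell=1-\frac12e^{0.3}>0$ for $t\ge1$. Here $a_0+a_1<0$, so the equation for $\E y$ has an exponentially growing solution. No condition that implies mean square stability of \eqref{4.2} can cover this case.
\end{example}

\begin{example}
Every number $\theta>1$ is the critical order of some scalar equation. Put $T_i=\lceil\theta^i\rceil$ for all $i$ from some index on, chosen so that $T_{i+1}-T_i\ge3$. Let $\nu_0=a-\sigma^2/2>0$ and
\begin{equation}\label{4.4}
dy(t)=\begin{cases}
0,&t\in[T_i,T_i+1),\\
-y(t-1)\,dt,&t\in[T_i+1,T_i+2),\\
ay(t)\,dt+\sigma y(t)\,dw(t),&\text{otherwise}.
\end{cases}
\end{equation}
A solution started at a time $k\le T_i$ vanishes for $t\ge T_i+2$. So $N(n,k)=0$ for $n>\theta k+C$.

Let $\beta>\theta$. By \eqref{2.4}, the sequence $r_n=e^{-\lambda n}$ satisfies \eqref{1.6} for large $T$ whenever $(C_0+\lambda)\theta<\beta\lambda$. Hence $\lambda(\beta,H)=\infty$.

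Let $\beta<\theta$ and $\nu<\nu_0$. The median of a geometric Brownian motion gives $N(T_{i+1},T_i+2)\ge e^{\nu_0(T_{i+1}-T_i-2)}$. So \eqref{3.13} with $H=2$ implies, for large $i$,
\[
\log r_{T_{i+1}}\ge\beta\log r_{T_i}+(\nu_0-\nu)(T_{i+1}-T_i-2).
\]
Dividing by $\beta^{i+1}$ and summing, we see that $(r_n)$ is unbounded. Hence $\Lambda(\beta)\ge\nu_0>0$.

By Theorem \ref{T3.1} and Corollary \ref{C3.2}, the zero solution is exponentially stable in probability for all nonlinearities of order $\alpha>\theta$. For each $\alpha\in(1,\theta)$, some nonlinearity \eqref{1.4} makes it unstable in probability. Note that all solutions of \eqref{4.4} started at time zero vanish after a fixed time. So exponential mean square stability as defined in \cite{Sh18}, without uniformity in the initial time, does not by itself imply stability in probability of the nonlinear equation.
\end{example}

\section{Conclusions}

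For linear parts with bounded deterministic coefficients and bounded delays, the medians $N(n,k)$ decide whether exponential stability in probability holds under all nonlinearities of finite memory and of order higher than a given $\alpha_0$. They also determine the guaranteed rate of decay. The criterion is stated in terms of solutions of the linear equation, and conditions on the coefficients, such as those of \cite{Sh18} and \eqref{4.3}, arise from estimates of these solutions.

Two borderline questions are not decided here: nonlinearities whose order is exactly the critical one, and non-exponential stability in probability when $\Lambda=0$. Also, the destabilizing nonlinearity of Theorem \ref{T3.2} may have a longer memory than the linear part, so necessity is not claimed for a memory fixed in advance.

\end{document}
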